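# $L^2$-Weak Local Solutions of Tracking Problems for Semilinear Heat Equations Are Strong

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed control of a semilinear heat equation with constant control bounds and no Tikhonov term. For quadratic tracking on the whole space-time cylinder, with or without terminal observation, we prove that every local solution in the sense of $L^r$, $r<\infty$, is a strong local solution. No second order condition and no bang-bang structure are assumed. For general state dependent integrands, the same holds under a strict Kelley type condition on the singular set, and it can fail otherwise. Quadratic growth in the state passes from weak to strong neighborhoods even without this condition, with an arbitrarily small loss in the constant. At a stationary control, it is equivalent to a second order inequality for variations with small support. The proofs rest on a dead core property of the optimality system.

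**Keywords** Optimal control, semilinear parabolic equation, weak local minimum, strong local minimum, singular control, second order optimality conditions

**Mathematics Subject Classification** 49K20, 49K40, 35K58

## 1 Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded Lipschitz domain, let $T>0$, and put $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$. We study the minimization of

$$J_\nu(u)=\int_Q L(x,t,y_u)\,dx\,dt+\gamma\int_\Omega \ell(x,y_u(x,T))\,dx+\frac\nu2\int_Q u^2\,dx\,dt, \tag{1.1}$$

where the state $y_u$ solves

$$\partial_t y-\Delta y+R(x,t,y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0\ \text{ in }\Omega, \tag{1.2}$$

and the control ranges over

$$\mathcal U_{\rm ad}=\{u\in L^\infty(Q):\ a\le u\le b\ \text{ a.e. in }Q\}. \tag{1.3}$$

Here $\gamma,\nu\ge0$ and $a<b$ are real numbers, and $y_0\in L^\infty(\Omega)$. The functions $R,L,\ell$ are Carathéodory functions of class $C^2$ in $y$, and primes denote their derivatives with respect to $y$. We fix $p\ge2$ with $p>N/2+1$ and assume the following.

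- **(A1)** $R(\cdot,0)\in L^p(Q)$, $R'(\cdot,0)\in L^\infty(Q)$, and $R'$ is bounded from below.
- **(A2)** $L(\cdot,0)\in L^1(Q)$, $L'(\cdot,0)\in L^p(Q)$, $\ell(\cdot,0)\in L^1(\Omega)$, and $\ell'(\cdot,0)\in L^\infty(\Omega)$.
- **(A3)** For every $M$, the functions $R'',L'',\ell''$ are bounded and uniformly continuous in $y\in[-M,M]$, uniformly in the other variables.

The model case is the *tracking functional*

$$L=\tfrac12(y-y_Q(x,t))^2,\qquad \ell=\tfrac12(y-y_T(x))^2,\qquad y_Q\in L^p(Q),\ y_T\in L^\infty(\Omega). \tag{1.4}$$

A weak local solution $\bar u$ is optimal among controls close to it in $L^2(Q)$. A strong local solution is optimal among all controls whose states are uniformly close to $y_{\bar u}$, including rapidly oscillating controls far from $\bar u$. In PDE control, strong solutions were introduced by Bayen, Bonnans and Silva [1]; see [2] for parabolic equations. For $\nu>0$, the Tikhonov term penalizes oscillations, and the passage from weak to strong optimality is short.

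Casas and Tröltzsch [8] treated (1.4) with $\nu=0$. They derived weak local optimality from coercivity of the second derivative on one extended critical cone [8, Theorem 8], and strong local optimality from coercivity on another [8, Theorem 9]. Casas and Mateos [7, Theorem 3.1] then showed that coercivity on a subcone of both gives strong local optimality. Conditions of this type also underlie the recent papers [6, 12].

Domínguez Corella, Jork and Veliov [11] introduced weaker joint conditions on the first and second derivative, in a weak and a strong version. They proved that the two versions agree if $\bar u$ is bang-bang [11, Proposition 8]. Second order conditions for bang-bang controls, under a structural assumption on the adjoint state, are given in [9, 10]. To our knowledge, the implication from weak to strong optimality for $\nu=0$ has been available only for bang-bang controls or under a second order sufficient condition.

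We show that neither hypothesis is needed. Our results for $\nu=0$ are the following.

1. For the tracking functional, every weak local solution is strong, and every strict weak local solution is a strict strong one (Corollary 1). Thus any condition that is sufficient for weak local optimality can replace the coercivity hypothesis of [8, Theorem 9] as a criterion for strong local optimality. At a stationary control it even suffices to compare with controls that differ from $\bar u$ on a set of small measure.
2. For general $L$, the same holds if $L''(\cdot,y_{\bar u})>0$ a.e. on the set $\{a<\bar u<b\}$ (Theorem 1). This condition cannot be omitted, and weak optimality cannot be understood in $L^\infty(Q)$ (Section 4.3).
3. For general $L$, without that condition, weak and strong quadratic growth in the state are equivalent and have the same best constant. At a stationary control they are characterized by a second order inequality for variations with small support (Theorem 3). As a consequence, the cone of [7] can be reduced further (Corollary 3).

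We minimize over a small ball of states and study the resulting multiplier rule. This strategy is borrowed from Brezis and Nirenberg [5]. Higher regularity gives no compactness of the controls here. Instead, we prove that the minimizers coincide with $\bar u$ on most of the singular set, which may be an arbitrary measurable set.

Dead cores for higher order equations are known from Berkovitz and Pollard [3] and from the energy method of Bernis [4]. We need a version for a forward-backward system with absorption only on a set of high density. The positivity of the curvature coefficient near the zeros of the adjoint state is also used in [12], for a different purpose.

Our proofs use the Laplacian and controls acting in all of $Q$. The more general operators and the sparsity term of [7] are not covered.

## 2 The State Equation and the Reduced Control Problem

We write $\|\cdot\|_r$ for the norm of $L^r(Q)$, suppress the arguments $(x,t)$, and set

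$$\|z\|_*^2=\|z\|_2^2+\gamma\|z(T)\|_{L^2(\Omega)}^2 .$$

As usual, $W(0,T)=L^2(0,T;H_0^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$.

We first recall some linear theory [15, Chapters III and IV]. Let $|c|\le M$ and let $w$ solve $\partial_tw-\Delta w+cw=f$, $w|_\Sigma=0$, $w(0)=w_0$. Then

$$\|w\|_{W(0,T)}\le C(\|f\|_2+\|w_0\|_{L^2(\Omega)}),\qquad \|w\|_\infty\le C(\|f\|_p+\|w_0\|_{L^\infty(\Omega)}), \tag{2.1}$$

where $C$ depends on $c$ only through $M$. If $w_0=0$, the second estimate holds with a Hölder norm on $\bar Q$ on the left [15, Theorem III.10.1]. For $f\in L^p(Q)$, the function $w$ is continuous in $Q$ and belongs to $W^{2,1}_{2,\rm loc}(Q)$. The analogous statements hold for backward equations.

Equation (1.2) has a unique solution $y_u\in W(0,T)\cap L^\infty(Q)$, and the states of admissible controls are bounded in this space [8, Theorem 1]. We abbreviate $J=J_0$ and denote by (P) the problem of minimizing $J$ over $\mathcal U_{\rm ad}$. The adjoint state $\varphi_u\in W(0,T)\cap L^\infty(Q)$ solves

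$$-\partial_t\varphi-\Delta\varphi+R'(y_u)\varphi=L'(y_u),\qquad \varphi|_\Sigma=0,\qquad \varphi(T)=\gamma\ell'(y_u(T)), \tag{2.2}$$

and $J'(u)v=\int_Q\varphi_uv$.

Fix $\bar u\in\mathcal U_{\rm ad}$ with state $\bar y$ and adjoint state $\bar\varphi$. The difference $z_u=y_u-\bar y$ satisfies

$$\partial_tz_u-\Delta z_u+c_uz_u=u-\bar u,\qquad c_u=\int_0^1R'(\bar y+\lambda z_u)\,d\lambda, \tag{2.3}$$

with zero initial and boundary values. Let $\eta_v$ solve $\partial_t\eta-\Delta\eta+R'(\bar y)\eta=v$, also with zero initial and boundary values. With

$$h=L''(\bar y)-\bar\varphi R''(\bar y)\in L^\infty(Q),$$

the second derivative is

$$J''(\bar u)v^2=\int_Qh\,\eta_v^2+\gamma\int_\Omega\ell''(\bar y(T))\,\eta_v(T)^2 ;$$

cf. [7, Theorem 2.5] and [8, Theorem 3]. We put

$$\mathcal F(v)=2J'(\bar u)v+J''(\bar u)v^2 .$$

**Lemma 1** *For $u_k,u\in\mathcal U_{\rm ad}$, the following are equivalent: $u_k\rightharpoonup u$ in $L^2(Q)$; $z_{u_k}\to z_u$ in $L^2(Q)$; $z_{u_k}\to z_u$ in $C(\bar Q)$. They imply $\eta_{u_k-u}\to0$ in $C(\bar Q)$.*

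*Proof* By (2.3) and the Hölder estimate, the functions $z_{u_k}$ form a relatively compact subset of $C(\bar Q)$. Hence the last two properties are equivalent.

If they hold, then (1.2) gives $u_k\to u$ in distributions, and therefore weakly in $L^2(Q)$. Conversely, if $u_k\rightharpoonup u$, every limit point of $y_{u_k}$ solves (1.2) with control $u$ and so equals $y_u$. The assertion on $\eta$ follows from the compactness of $v\mapsto\eta_v$ from $L^p(Q)$ into $C(\bar Q)$. □

In particular, $J(u)$, $\|z_u\|_*$, $\mathcal F(u-\bar u)$ and $\|\eta_{u-\bar u}\|_*$ are weakly continuous on $\mathcal U_{\rm ad}$. The sets

$$\mathcal U^s=\{u\in\mathcal U_{\rm ad}:\ \|z_u\|_*\le s\},\qquad s>0,$$

are weakly compact. Each of them contains a set $\{u\in\mathcal U_{\rm ad}:\|z_u\|_\infty<\varepsilon\}$ with $\varepsilon>0$, and each set of the latter form contains some $\mathcal U^s$.

**Lemma 2** *Uniformly for $u\in\mathcal U_{\rm ad}$, as $\|z_u\|_\infty\to0$,*

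$$\|z_u-\eta_{u-\bar u}\|_*=o(1)\|z_u\|_*,\qquad 2\big(J(u)-J(\bar u)\big)=\mathcal F(u-\bar u)+o(1)\|z_u\|_*^2 .$$

*Proof* Let $v=u-\bar u$, $z=z_u$ and $f=R(y_u)-R(\bar y)-R'(\bar y)z$. Then $|f|\le Cz^2$ and $z=\eta_{v-f}$, so $\|z-\eta_v\|_*\le C\|z\|_\infty\|z\|_2$. Testing (2.2) with $z$ gives

$$\int_QL'(\bar y)z+\gamma\int_\Omega\ell'(\bar y(T))z(T)=\int_Q\bar\varphi(v-f).$$

Taylor's formula and (A3) now yield

$$2\big(J(u)-J(\bar u)\big)=2\int_Q\bar\varphi v+\int_Qhz^2+\gamma\int_\Omega\ell''(\bar y(T))z(T)^2+o(1)\|z\|_*^2 .$$

By the first estimate, $z$ may be replaced with $\eta_v$ in the two quadratic integrals. □

For $\delta\in\mathbb R$ we shall also use

$$J^\delta(u)=J(u)-\tfrac\delta2\|z_u\|_*^2 . \tag{2.4}$$

This functional is of the form (1.1) and satisfies (A2) and (A3). At $\bar u$ it has the same adjoint state as $J$, and $h$ is replaced by $h-\delta$.

## 3 First-Order Conditions and the Singular Set

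We call $\bar u$ a *strong*, *weak* or *spike local solution* if, for some $\varepsilon>0$, we have $J_\nu(\bar u)\le J_\nu(u)$ for all $u\in\mathcal U_{\rm ad}$ with

$$\|z_u\|_\infty<\varepsilon,\qquad \|u-\bar u\|_2<\varepsilon,\qquad\text{or}\qquad |\{u\ne\bar u\}|<\varepsilon,$$

respectively. These three sets are the strong, weak and spike neighborhoods of $\bar u$. A local solution is *strict* if the inequality is strict for $u\neq\bar u$.

All $L^r$-norms with $1\le r<\infty$ induce the same topology on $\mathcal U_{\rm ad}$. By (2.1) and (2.3), strong local solutions are weak, and weak ones are spike local solutions.

Let $\nu=0$. Every weak local solution is *stationary*, that is, $J'(\bar u)(u-\bar u)\ge0$ for all $u\in\mathcal U_{\rm ad}$. Equivalently, a.e. in $Q$,

$$\bar\varphi\,(w-\bar u)\ge0\qquad\forall w\in[a,b]. \tag{3.1}$$

For stationary $\bar u$ we define the *singular set* $S=\{a<\bar u<b\}$. Almost everywhere on $S$ we have $\bar\varphi=0$ and $h=L''(\bar y)$. The condition

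$$h>0\quad\text{a.e. in }S \tag{K}$$

is an analogue of the strict form of Kelley's condition for singular arcs [14]. For the tracking functional it always holds, since $h=1$ on $S$.

For $\theta\in(0,1]$ and $P=(x_0,t_0)$, put

$$S_\theta=\{a+\theta\le\bar u\le b-\theta,\ h\ge\theta\},\qquad Z_r(P)=B_r(x_0)\times(t_0-r^2,t_0+r^2).$$

A compact set $K\subset Q$ is called a *core* if there is $\theta\in(0,1]$ such that

$$\frac{|Z_r(P)\setminus S_\theta|}{|Z_r(P)|}\to0\quad\text{as }r\searrow0,\ \text{ uniformly for }P\in K. \tag{3.2}$$

The empty set is a core, and so is every compact subset of the interior of some $S_\theta$.

**Lemma 3** *Every core is contained in $S$ up to a null set. If* (K) *holds, then for every $\rho>0$ there is a core $K$ with $|S\setminus K|<\rho$.*

*Proof* The cylinders $Z_r(P)$ are the balls of the parabolic metric, so Lebesgue's differentiation theorem holds for them. This gives the first claim.

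For the second, choose $\theta$ with $|S\setminus S_\theta|<\rho/2$. The quotient in (3.2) tends to zero for a.a. $P\in S_\theta$. By Egorov's theorem and inner regularity, it does so uniformly along $r=2^{-j}$ on a compact set $K\subset S_\theta$ with $|S_\theta\setminus K|<\rho/2$. Intermediate radii cost at most a factor $2^{N+2}$. □

For a core $K$ and $\tau>0$ we introduce the set of comparison controls

$$V(K,\tau)=\big\{u\in\mathcal U_{\rm ad}:\ u=\bar u\ \text{ a.e. in }K\cup\{|\bar\varphi|\ge\tau\},\ \ \|u-\bar u\|_1\le\tau\big\}.$$

## 4 Weak and Strong Local Solutions

### 4.1 The case $\nu>0$

This case is covered by the argument of [8, Theorem 7], which we recall.

**Proposition 1** *If $\nu>0$, every (strict) weak local solution is a (strict) strong local solution.*

*Proof* Suppose that $\|z_{u_k}\|_\infty\to0$ and $J_\nu(u_k)\le J_\nu(\bar u)$. By Lemma 1, $u_k\rightharpoonup\bar u$ and $J(u_k)\to J(\bar u)$. Hence $\limsup\|u_k\|_2\le\|\bar u\|_2$, and $u_k\to\bar u$ in $L^2(Q)$. Both claims follow by contradiction. □

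### 4.2 The case $\nu=0$

The following theorem is our main result.

**Theorem 1** ($\nu=0$; **Equivalence of weak and strong local optimality**) *Let $\bar u$ be stationary and satisfy* (K). *Then the following statements are equivalent.*

- (a) *$\bar u$ is a strong local solution of* (P).
- (b) *$\bar u$ is a weak local solution of* (P).
- (c) *$\bar u$ is a spike local solution of* (P).
- (d) *There are a core $K$ and $\tau>0$ such that $J(\bar u)\le J(u)$ for all $u\in V(K,\tau)$.*

*The strict versions of* (a), (b) *and* (d) *are equivalent as well.*

It will be deduced from a localization result in which $\bar u$ need not be optimal.

**Theorem 2** (**Localization of minimizers**) *Let $\bar u$ be stationary and satisfy* (K). *For every core $K$ and every $\tau>0$ there is $s_0>0$ such that, for $0<s\le s_0$, all global minimizers of $J$ on $\mathcal U^s$ belong to $V(K,\tau)$.*

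We begin with the dead core property.

**Lemma 4** *Given $M\ge1$ and $\theta\in(0,1]$, there are $\varepsilon_0,\mu_0>0$, depending only on $N,M,\theta$, with the following property.*

*Let $0<\rho\le1$ and write $Z_r=Z_r(P)$. Let $z,\psi\in W^{2,1}_2(Z_\rho)$ be bounded and continuous, let $c,d,\kappa,v$ be measurable and bounded by $M$ in absolute value, and let $A$ be a measurable set. Assume that*

$$\partial_tz-\Delta z+cz=v,\qquad-\partial_t\psi-\Delta\psi+d\psi=\kappa z,\qquad\psi v\le0\qquad\text{a.e. in }Z_\rho, \tag{4.1}$$

$$\kappa\ge\theta,\qquad\psi v\le-\theta|\psi|\qquad\text{a.e. in }A\cap Z_\rho . \tag{4.2}$$

*If $|Z_r\setminus A|\le\mu_0|Z_r|$ for all $r\in(0,\rho]$ and*

$$\rho^{-2}\|z\|_{L^\infty(Z_\rho)}+\rho^{-4}\|\psi\|_{L^\infty(Z_\rho)}\le\varepsilon_0,$$

*then $z(P)=\psi(P)=0$.*

*Proof* We take $P=0$ and put $n=N+2$. Constants $C$ depend only on $N,M,\theta$. In Steps 1–3 we assume that (4.1) and (4.2) hold in $Z_1$, that $|Z_1\setminus A|\le\mu|Z_1|$, and that

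$$E:=\int_{Z_1}(z^2+\psi^2)\le1 .$$

*Step 1: Local bounds.* Let $r_1<r_2\le1$. A solution of $\pm\partial_tw-\Delta w+cw=f$ with $|c|\le M$ satisfies the interior estimate [15, §III.8]

$$\|w\|_{L^\infty(Z_{r_1})}\le C(r_1,r_2)\big(\|w\|_{L^2(Z_{r_2})}+\|f\|_{L^n(Z_{r_2})}\big).$$

Applied to $z$, it gives $|z|\le C$ in $Z_{7/8}$, and hence $\|z\|_{L^n(Z_{7/8})}\le CE^{1/n}$. Applying it next to $\psi$, we obtain

$$|z|\le C,\qquad|\psi|\le CE^{1/n}\qquad\text{in }Z_{3/4}. \tag{4.3}$$

*Step 2: A Caccioppoli inequality.* For $(r_1,r_2)=(\frac12,\frac34)$ and $(r_1,r_2)=(\frac14,\frac12)$ we claim that

$$\int_{Z_{r_1}}z^2+\int_{A\cap Z_{r_1}}|\psi|\le C\Big(\int_{Z_{r_2}}\psi^2+\mu\Big). \tag{4.4}$$

Choose $\chi\in C_c^\infty(Z_{r_2})$ with $0\le\chi\le1$ and $\chi=1$ in $Z_{r_1}$. Put $X=\|\chi^2z\|_{L^2}$ and $Y=\|\psi\|_{L^2(Z_{r_2})}$. Testing the equation for $\psi$ with $\chi^2\psi$ gives

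$$\int\chi^2|\nabla\psi|^2=\int\chi^2(\kappa z-d\psi)\psi+\frac12\int\psi^2(\Delta-\partial_t)(\chi^2)\le C(XY+Y^2).$$

Now test the equation for $z$ with $\chi^4\psi$, move all derivatives off $z$, and insert the equation for $\psi$. The result is

$$\int\chi^4\kappa z^2-\int\chi^4\psi v=\int\chi^4(d-c)z\psi+\int z\psi\,(\partial_t+\Delta)(\chi^4)+2\int z\,\nabla(\chi^4)\cdot\nabla\psi .$$

Since $|(\partial_t+\Delta)(\chi^4)|\le C\chi^2$ and $|\nabla(\chi^4)|\le C\chi^3$, the right-hand side is at most

$$CX\big(Y+\|\chi\nabla\psi\|_{L^2}\big)\le CXY+CX^{3/2}Y^{1/2}\le\frac\theta2X^2+CY^2 .$$

By (4.1)–(4.3), the left-hand side is at least

$$\theta X^2-(M+\theta)\int_{Z_{r_2}\setminus A}z^2+\theta\int_A\chi^4|\psi|\ \ge\ \theta X^2-C\mu+\theta\int_A\chi^4|\psi| .$$

This proves (4.4).

*Step 3: Superlinear decay.* We split $Z_{1/2}$ into its parts inside and outside $A$. From (4.3) and the first case of (4.4),

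$$\int_{Z_{1/2}}\psi^2\le CE^{1/n}\int_{A\cap Z_{1/2}}|\psi|+C\mu\le C\big(E^{1+1/n}+\mu\big).$$

The second case of (4.4) then yields

$$\int_{Z_{1/4}}(z^2+\psi^2)\le C\big(E^{1+1/n}+\mu\big). \tag{4.5}$$

*Step 4: Iteration.* For $0<r\le\rho$ define

$$z_r(x,t)=r^{-2}z(rx,r^2t),\qquad\psi_r(x,t)=r^{-4}\psi(rx,r^2t).$$

These functions satisfy (4.1) and (4.2) in $Z_1$, with the rescaled data and the same $M$ and $\theta$, because $c$ and $d$ only acquire the factor $r^2\le1$. Let $E(r)=\int_{Z_1}(z_r^2+\psi_r^2)$. By (4.5) there is $C_*=C_*(N,M,\theta)$ such that

$$E(r)\le1\quad\Longrightarrow\quad E(r/4)\le C_*\big(E(r)^{1+1/n}+\mu_0\big).$$

Choose $e_0\in(0,1]$ with $C_*e_0^{1/n}\le\frac12$, and set $\mu_0=e_0/(2C_*)$ and $\varepsilon_0=(e_0/|Z_1|)^{1/2}$. Then $E(\rho)\le e_0$, and by induction $E(4^{-j}\rho)\le e_0$ for all $j$. Along these radii, the mean values of $z^2$ and $\psi^2$ over $Z_r$ are $O(r^4)$ and $O(r^8)$. Continuity gives $z(0)=\psi(0)=0$. □

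*Proof of Theorem 2.* Let $s_k\searrow0$ and let $u_k$ minimize $J$ on $\mathcal U^{s_k}$. It suffices to show that $u_k\in V(K,\tau)$ for large $k$. By Lemma 1, $u_k\rightharpoonup\bar u$ and $\|z_{u_k}\|_\infty\to0$. We drop the index and write $\hat u=u_k$, $\hat y=y_{u_k}$, $z=\hat y-\bar y$ and $v=\hat u-\bar u$. All constants are independent of $k$.

*Step 1: The multiplier rule.* Put $g(u)=\frac12\|z_u\|_*^2$. The convex set

$$\big\{\big(J'(\hat u)(u-\hat u),\,g'(\hat u)(u-\hat u)\big):u\in\mathcal U_{\rm ad}\big\}\subset\mathbb R^2$$

does not meet the open negative quadrant. Otherwise, a short step from $\hat u$ would stay in $\mathcal U^{s_k}$ and decrease $J$. By separation, there is $\alpha\in[0,1]$ such that $\hat u$ is stationary for $\alpha J+(1-\alpha)g$. If $\hat\varphi$ is the adjoint state of this functional at $\hat u$, then a.e. in $Q$

$$\hat\varphi\,(w-\hat u)\ge0\qquad\forall w\in[a,b]. \tag{4.6}$$

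Set $\psi=\hat\varphi-\alpha\bar\varphi$. Subtracting the adjoint equations, we find

$$-\partial_t\psi-\Delta\psi+R'(\hat y)\psi=\kappa z,\qquad\psi|_\Sigma=0,\qquad\psi(T)=\gamma\kappa_Tz(T), \tag{4.7}$$

where

$$\kappa=1-\alpha+\alpha\int_0^1\big[L''(\bar y+\lambda z)-\bar\varphi R''(\bar y+\lambda z)\big]d\lambda,$$

$$\kappa_T=1-\alpha+\alpha\int_0^1\ell''\big(\bar y(T)+\lambda z(T)\big)\,d\lambda .$$

Both integrals are bounded in absolute value by a constant $C_1$. Hence $\|\psi\|_\infty\le C\|z\|_\infty\to0$ by (2.1).

Taking $w=\bar u$ in (4.6) and $w=\hat u$ in (3.1) gives

$$\psi v\le-\alpha|\bar\varphi||v|\le0\qquad\text{a.e. in }Q. \tag{4.8}$$

Fix $\theta\in(0,1]$. On $S_\theta$ we have $\psi=\hat\varphi$ a.e., and $w=\bar u-\theta\operatorname{sign}\psi$ lies in $[a,b]$. Moreover, $1-\alpha+\alpha h\ge\theta$ on $S_\theta$, while $\|\kappa-(1-\alpha+\alpha h)\|_\infty\to0$ by (A3). Therefore, for large $k$,

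$$\psi v\le-\theta|\psi|,\qquad\kappa\ge\theta/2\qquad\text{a.e. in }S_\theta . \tag{4.9}$$

*Step 2: The set $\{|\bar\varphi|\ge\tau\}$.* If $z=0$, then $v=0$ and there is nothing to prove. Let $z\neq0$. We test (2.3) with $\psi$ and use (4.7), (4.8) and $|c_{\hat u}-R'(\hat y)|\le C|z|$. This yields

$$0\ge\int_Q\psi v=\int_Q\kappa z^2+\gamma\int_\Omega\kappa_Tz(T)^2+\int_Q\big(c_{\hat u}-R'(\hat y)\big)z\psi\ge\big(1-(1+C_1)\alpha-C\|\psi\|_\infty\big)\|z\|_*^2 .$$

Thus $\alpha\ge\alpha_0:=1/(2+2C_1)$ for large $k$. By (4.8), $\alpha_0|\bar\varphi|\le\|\psi\|_\infty$ a.e. on $\{v\ne0\}$. Hence $v=0$ a.e. in $\{|\bar\varphi|\ge\tau\}$ for large $k$.

*Step 3: Cores.* Let $K'$ be any core, with $\theta$ as in (3.2). Let $M\ge1$ bound $c_{\hat u}$, $R'(\hat y)$, $\kappa$ and $v$, and let $\varepsilon_0,\mu_0$ be the constants of Lemma 4 for $M$ and $\theta/2$. Choose $\rho\le1$, independent of $k$, such that

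$$\overline{Z_\rho(P)}\subset Q,\qquad|Z_r(P)\setminus S_\theta|\le\mu_0|Z_r(P)|\qquad\forall P\in K',\ r\in(0,\rho].$$

For large $k$ we have $\rho^{-2}\|z\|_\infty+\rho^{-4}\|\psi\|_\infty\le\varepsilon_0$. In view of (2.3) and (4.7)–(4.9), Lemma 4 applies with $A=S_\theta$ at every $P\in K'$. Consequently, $z=0$ on $K'$.

The weak derivatives of a Sobolev function vanish a.e. on its zero set [13, Lemma 7.7]. Since $z\in W^{2,1}_{2,\rm loc}(Q)$, this gives $\partial_tz=0$ and $\nabla z=0$ a.e. in $K'$. Applying the same fact to $\nabla z(\cdot,t)$ for a.a. $t$ gives $\Delta z=0$ a.e. in $K'$. Now (2.3) shows that $v=0$ a.e. in $K'$ for large $k$. This holds in particular for $K'=K$.

*Step 4: Convergence in $L^1(Q)$.* By Step 3,

$$\limsup_k\int_S|u_k-\bar u|\le(b-a)|S\setminus K'|$$

for every core $K'$. By Lemma 3, the left-hand side is zero.

On $Q\setminus S$, let $\sigma_0=1$ where $\bar u=a$ and $\sigma_0=-1$ where $\bar u=b$. Then

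$$\int_{Q\setminus S}|u-\bar u|=\int_{Q\setminus S}\sigma_0(u-\bar u)\qquad\forall u\in\mathcal U_{\rm ad}. \tag{4.10}$$

For $u=u_k$ this tends to zero by weak convergence. Hence $\|u_k-\bar u\|_1\le\tau$ for large $k$. □

One more lemma is needed to treat spike variations.

**Lemma 5** *Let $\bar u$ be stationary and satisfy* (K), *and let $\rho>0$. There are a core $K$ and $\tau>0$ such that every $u\in V(K,\tau)$ is the weak limit of controls $u_j\in\mathcal U_{\rm ad}$ with $|\{u_j\ne\bar u\}|<\rho$.*

*Proof* Take a core with $|S\setminus K|<\rho/2$, and let $\tau=\rho(b-a)/4$. Functions with values in $\{a,b\}$ are weakly sequentially dense among those with values in $[a,b]$. So for $u\in V(K,\tau)$ there are $u_j\rightharpoonup u$ with $u_j=\bar u$ on $K$ and $u_j\in\{a,b\}$ on $Q\setminus K$. By (4.10),

$$(b-a)\,|\{u_j\ne\bar u\}\setminus S|=\int_{Q\setminus S}\sigma_0(u_j-\bar u)\to\int_{Q\setminus S}|u-\bar u|\le\tau .$$

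Thus $|\{u_j\ne\bar u\}|<\rho$ for large $j$. □

*Proof of Theorem 1.* The implications (a)⇒(b)⇒(c) were noted in Section 3. Lemma 5 and the weak continuity of $J$ give (c)⇒(d).

Assume (d), and take $s_0$ from Theorem 2. The functional $J$ has a minimizer $\hat u$ on the weakly compact set $\mathcal U^{s_0}$, and $\hat u\in V(K,\tau)$. Hence $J(u)\ge J(\hat u)\ge J(\bar u)$ for all $u\in\mathcal U^{s_0}$, which is (a).

Strict (a) implies strict (b), and strict (b) implies strict (d) with $K=\emptyset$ and $\tau$ small. Under strict (d), Theorem 2 shows that $\bar u$ is the only minimizer of $J$ on $\mathcal U^{s_0}$. This is strict (a). □

**Corollary 1** (**Tracking functional**) *For* (1.4) *and every $\nu\ge0$, a control is a (strict) weak local solution if and only if it is a (strict) strong local solution.*

*Proof* For $\nu=0$, weak local solutions are stationary and (K) holds, so Theorem 1 applies. For $\nu>0$, use Proposition 1. □

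Growth of higher order is inherited as well. This concerns degenerate minima, to which second order sufficient conditions need not apply.

**Corollary 2** ($\nu=0$; **Growth of order $m>2$**) *Let $\bar u$ be stationary with $h\ge\delta_0$ a.e. in $S$ for some $\delta_0>0$, as is the case for* (1.4). *Let $m>2$ and $c>0$. If*

$$J(u)\ge J(\bar u)+c\,\|z_u\|_*^m \tag{4.11}$$

*holds in a weak neighborhood of $\bar u$, then it holds in a strong neighborhood with the same $c$.*

*Proof* For $\delta=\delta_0/2$, the functional $J^\delta$ of (2.4) satisfies (K). Choose $\tau$ such that (4.11) holds on $V(\emptyset,\tau)$, and take $s_0$ from Theorem 2 applied to $J^\delta$. We decrease $s_0$ so that $s\mapsto cs^m-\frac\delta2s^2$ is nonincreasing on $[0,s_0]$.

Let $u\in\mathcal U_{\rm ad}$ with $0<s:=\|z_u\|_*\le s_0$. Let $\hat u$ minimize $J^\delta$ on $\mathcal U^s$, and put $\hat s=\|z_{\hat u}\|_*\le s$. Then $\hat u\in V(\emptyset,\tau)$, and

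$$J^\delta(u)-J(\bar u)\ge J^\delta(\hat u)-J(\bar u)\ge c\hat s^m-\tfrac\delta2\hat s^2\ge cs^m-\tfrac\delta2s^2 .$$

This is (4.11). □

### 4.3 Two examples

In both examples, $\nu=0$, $y_0=0$, $a=-1$ and $b=1$.

**Example 1** (*Corollary 1 fails for $L^\infty$-local solutions*) Let $\Omega=(0,\pi)$, $\gamma=1$, and consider (1.4) with

$$y_Q=-4\sin2x,\qquad y_T=-\sin2x .$$

For $\Lambda>0$ put

$$\bar u=-\operatorname{sign}(\sin2x),\qquad R=\bar u(x)+\Lambda\sin(2x)(1-\cos y).$$

Then $\bar y=0$ and $\bar\varphi=\sin2x$, so $\bar u$ is stationary. The function $\eta_v$ solves the heat equation with source $v$, and for $v=u-\bar u$ with $u\in\mathcal U_{\rm ad}$,

$$\mathcal F(v)=2\int_Q|\bar\varphi||v|+\|\eta_v\|_*^2-\Lambda\int_Q\bar\varphi^2\eta_v^2 .$$

Since $|\{|\bar\varphi|<\lambda\}|\le C\lambda$, we have $\int_Q|\bar\varphi||v|\ge\lambda(\|v\|_1-C\lambda\|v\|_\infty)$ for all $\lambda>0$. Optimizing in $\lambda$ gives

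$$\int_Q|\bar\varphi||v|\ge\frac{\|v\|_1^2}{4C\|v\|_\infty}.$$

In one space dimension, the heat semigroup maps $L^1$ to $L^2$ with norm at most $t^{-1/4}$, so $\|\eta_v\|_2\le C'\|v\|_1$. Hence $\mathcal F(v)\ge\|\eta_v\|_*^2$ when $\|v\|_\infty$ is small. By Lemma 2, $\bar u$ is a strict local solution in the sense of $L^\infty(Q)$ for every $\Lambda$.

Now let $v_\varepsilon=2$ for $x\in(\frac\pi2-\varepsilon,\frac\pi2)$ and $v_\varepsilon=0$ elsewhere. Then $\eta_{v_\varepsilon}/\varepsilon$ converges in $W(0,T)$ to the solution $\eta^0>0$ whose source is twice the Dirac measure at $x=\frac\pi2$. Therefore

$$\varepsilon^{-2}\mathcal F(v_\varepsilon)\to4T+\|\eta^0\|_*^2-\Lambda\int_Q\bar\varphi^2(\eta^0)^2 .$$

The function $\eta^0$ does not depend on $\Lambda$, so the limit is negative for large $\Lambda$. By Lemma 2, $\bar u$ is then not even a spike local solution.

**Example 2** (*Condition* (K) *cannot be omitted*) Let $R=0$ and $\gamma=0$. We construct $L\in C^\infty(\mathbb R^{N+2})$ for which $\bar u=0$ is a strict weak local solution but not a strong one.

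Let $Y$ be the state of the control $u\equiv1$. It is positive and continuous in $Q$. Choose $\zeta\in C_c^\infty(Q)\setminus\{0\}$ with $0\le\zeta\le\frac12\min\{1,Y\}$, and put

$$w_k=4^{-k}\big(Y+\zeta\sin(2^kx_1)\big),\qquad u_k=(\partial_t-\Delta)w_k=\zeta\sin(2^kx_1)+O(2^{-k}).$$

There are $k_0\ge1$ and $\rho>0$ such that $u_k\in\mathcal U_{\rm ad}$ and $\|u_k\|_1>\rho$ for $k\ge k_0$. Only these $k$ are considered below.

Let $L_0\ge0$ be a smooth function whose zero set is the closure of the union of the graphs of $0$ and of all $w_k$. Over $Q$, taking the closure adds no points. Put $I(u)=\int_QL_0(y_u)$.

If $I(u)=0$, the continuous function $y_u/Y$ takes its values in the disjoint union of $\{0\}$ and the intervals $4^{-k}[\frac12,\frac32]$. As $Q$ is connected, $y_u=0$ or $y_u=w_k$ for some $k$. Hence $I>0$ on $B\setminus\{0\}$, where $B=\{u\in\mathcal U_{\rm ad}:\|u\|_1\le\rho\}$.

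Choose $\chi_k\in C_c^\infty(Q\times(0,\infty))$ with $0\le\chi_k\le1$ and positive at some point of the graph of $w_k$. The controls in $B$ whose state has a graph meeting $\operatorname{supp}\chi_k$ form a weakly compact set not containing $0$. On this set, $I\ge m_k$ for some $m_k>0$. Take $\beta_k>0$ with

$$\beta_k|Q|\le2^{-k-1}m_k,\qquad\beta_k\|\chi_k\|_{C^k}\le2^{-k},$$

and let $L=L_0-\sum_k\beta_k\chi_k$. This function is smooth.

For $u\in B$ we have $\beta_k\int_Q\chi_k(y_u)\le2^{-k-1}I(u)$ for every $k$. Thus $J(u)\ge\frac12I(u)>0=J(0)$ on $B\setminus\{0\}$. On the other hand, $J(u_k)<0$ and $\|w_k\|_\infty\to0$.

## 5 Second Order Optimality Conditions

In this section $\nu=0$, $L$ is general, and (K) is not assumed. We compare the inequalities

$$J(u)\ge J(\bar u)+\tfrac\delta2\|y_u-\bar y\|_*^2 \tag{5.1}$$

and

$$2J'(\bar u)(u-\bar u)+J''(\bar u)(u-\bar u)^2\ge\delta\|\eta_{u-\bar u}\|_*^2 . \tag{5.2}$$

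On one and the same small neighborhood, they are interchangeable by Lemma 2, up to a small change of $\delta$. The next theorem says that the type of neighborhood can be changed too.

**Theorem 3** ($\nu=0$; **Quadratic growth**) *Let $\bar u$ be stationary and $\delta_0>0$. The following statements are equivalent.*

- (i) *For every $\delta\in(0,\delta_0)$,* (5.1) *holds in a strong neighborhood of $\bar u$.*
- (ii) *For every $\delta\in(0,\delta_0)$,* (5.1) *holds in a weak neighborhood of $\bar u$.*
- (iii) *For every $\delta\in(0,\delta_0)$,* (5.2) *holds in a spike neighborhood of $\bar u$.*
- (iv) *$h\ge\delta_0$ a.e. in $S$, and for every $\delta\in(0,\delta_0)$ there are a core $K$ and $\tau>0$ such that* (5.2) *holds on $V(K,\tau)$.*

The proof requires a necessary condition of Kelley type on the measurable set $S$.

**Lemma 6** *Let $\bar u$ be stationary, $\delta\in\mathbb R$ and $\rho>0$. Assume that $J''(\bar u)v^2\ge\delta\|\eta_v\|_*^2$ whenever $v\in L^\infty(Q)$, $|\{v\ne0\}|<\rho$, and $\{v\neq0\}\subset\{a+\theta\le\bar u\le b-\theta\}$ for some $\theta>0$. Then $h\ge\delta$ a.e. in $S$.*

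*Proof* Fix $\theta>0$ and let $A=\{a+\theta\le\bar u\le b-\theta\}$. Let $P=(x_0,t_0)\in Q$ be a density point of $A$ and a Lebesgue point of $h$ with respect to the cylinders $Z_r=Z_r(P)$. It suffices to show that $h(P)\ge\delta$. Throughout, $r$ is small.

We first claim that

$$\|\eta_w\|_*\le Cr^2\|w\|_2\qquad\text{if }w=0\text{ outside }Z_r\text{ and }\int_Qw=0 . \tag{5.3}$$

Let $\xi$ solve

$$-\partial_t\xi-\Delta\xi+R'(\bar y)\xi=\eta_w,\qquad\xi|_\Sigma=0,\qquad\xi(T)=\gamma\eta_w(T).$$

With $T'=(t_0+T)/2$, the standard $H^1$-energy estimate, after a cutoff in time, gives

$$\sup_{t\le T'}\|\nabla\xi(t)\|_{L^2(\Omega)}+\|\partial_t\xi\|_{L^2(\Omega\times(0,T'))}\le C\|\eta_w\|_* .$$

If $\xi_r$ is the mean of $\xi$ over $Z_r$, Poincaré's inequality yields

$$\|\xi-\xi_r\|_{L^2(Z_r)}\le C\big(r\|\nabla\xi\|_{L^2(Z_r)}+r^2\|\partial_t\xi\|_{L^2(Z_r)}\big)\le Cr^2\|\eta_w\|_* .$$

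Since $\|\eta_w\|_*^2=\int_Q\xi w=\int_{Z_r}(\xi-\xi_r)w$, the claim follows.

Fix $\zeta\in C_c^\infty(Z_1(0))\setminus\{0\}$ and put

$$\zeta_r(x,t)=r^2\zeta\Big(\frac{x-x_0}r,\frac{t-t_0}{r^2}\Big),\qquad f_r=\big(\partial_t-\Delta+R'(\bar y)\big)\zeta_r .$$

The functions $f_r$ are uniformly bounded, and $\eta_{f_r}=\zeta_r$. Define

$$v_r=(f_r+m_r)\mathbf 1_{A\cap Z_r},\qquad m_r=\frac1{|A\cap Z_r|}\int_{Z_r\setminus A}f_r .$$

As $P$ is a density point of $A$, we have $m_r\to0$. The function $w_r=v_r-f_r$ has integral zero, and $\|w_r\|_2=o(r^{(N+2)/2})$. By (5.3),

$$\|\eta_{v_r}-\zeta_r\|_*=o\big(r^{2+(N+2)/2}\big)=o(\|\zeta_r\|_2).$$

The hypothesis applies to $v_r$, and $\zeta_r(T)=0$. Therefore

$$\delta\le\lim_{r\searrow0}\frac{J''(\bar u)v_r^2}{\|\eta_{v_r}\|_*^2}=\lim_{r\searrow0}\frac{\int_Qh\zeta_r^2}{\int_Q\zeta_r^2}=h(P).\qquad\square$$

*Proof of Theorem 3.* Every strong neighborhood contains a weak one, so (i)⇒(ii). Every weak neighborhood contains a spike neighborhood, so (ii)⇒(iii) follows from Lemma 2.

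(iii)⇒(iv). Fix $\delta\in(0,\delta_0)$ and let $\rho$ be the radius of the spike neighborhood in (iii). If $v$ is as in Lemma 6, then $J'(\bar u)v=0$, and $\bar u+\lambda v$ lies in this neighborhood for small $\lambda>0$. Hence Lemma 6 gives $h\ge\delta$ a.e. in $S$.

Letting $\delta\nearrow\delta_0$, we obtain $h\ge\delta_0$ a.e. in $S$, so (K) holds. Both sides of (5.2) are weakly continuous on $\mathcal U_{\rm ad}$. Thus Lemma 5 transfers (5.2) to some set $V(K,\tau)$.

(iv)⇒(i). Let $0<\delta<\delta'<\delta_0$, and let (5.2) hold with $\delta'$ on $V(K,\tau)$. After decreasing $\tau$, Lemma 2 gives $J^\delta(u)\ge J^\delta(\bar u)$ on $V(K,\tau)$. Since $h-\delta\ge\delta_0-\delta>0$ a.e. in $S$, the functional $J^\delta$ satisfies (K).

If $K$ satisfies (3.2) with $\theta$, it is also a core for $J^\delta$, with $\min\{\theta,\delta_0-\delta\}$ in place of $\theta$. By Theorem 1, $\bar u$ is a strong local minimizer of $J^\delta$. This is (i). □

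For comparison with [7, 8], we give a version in terms of cones. Let $T(K,\tau)$ consist of all $v\in L^2(Q)$ such that

- $v\ge0$ a.e. where $\bar u=a$, and $v\le0$ a.e. where $\bar u=b$;
- $v=0$ a.e. in $K\cup\{|\bar\varphi|\ge\tau\}$;
- $J'(\bar u)v\le\tau\big(\|\eta_v\|_1+\gamma\|\eta_v(T)\|_{L^1(\Omega)}\big)$.

**Corollary 3** ($\nu=0$; **Sufficient condition on a smaller cone**) *Let $\bar u$ be stationary, let $K$ be a core, and let $\sigma,\tau>0$. Assume that $h\ge\sigma$ a.e. in $S$ and*

$$J''(\bar u)v^2\ge\sigma\|\eta_v\|_*^2\qquad\forall v\in T(K,\tau).$$

*Then, for every $\delta\in(0,\sigma)$,* (5.1) *holds in a strong neighborhood of $\bar u$.*

*Proof* Let $0<\tau'\le\tau$, $u\in V(K,\tau')$ and $v=u-\bar u\neq0$. If $v\in T(K,\tau)$, then $\mathcal F(v)\ge\sigma\|\eta_v\|_*^2$ by stationarity. Otherwise the third condition fails, so

$$J'(\bar u)v>\tau\,\|\eta_v\|_*^2\big/\|\eta_v\|_{C(\bar Q)} .$$

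We have $\|\eta_v\|_{C(\bar Q)}\le C(\tau')^{1/p}$ and $|J''(\bar u)v^2|\le C\|\eta_v\|_*^2$. Hence $\mathcal F(v)\ge\sigma\|\eta_v\|_*^2$ also in this case, if $\tau'$ is small. Thus statement (iv) of Theorem 3 holds with $\delta_0=\sigma$. □

**Remark 1** For (1.4) and $\sigma\le1$, the hypothesis on $h$ is automatic. For general $L$, it follows by Lemma 6 from the coercivity assumed in [7, Theorem 3.1]. The cone $T(\emptyset,\tau)$ is contained in the cone of [7], so in our setting Corollary 3 contains that theorem.

If $|S|>0$, the cone can be made strictly smaller. By Lemma 3, the test directions may be required to vanish on all of $S$ except a set of arbitrarily small measure. Then $T(K,\tau)$ does not even contain the classical critical cone.

**Remark 2** Let $\gamma=0$. Conditions $(A_2)$ and $(B_2)$ of [11] require

$$J'(\bar u)(u-\bar u)+J''(\bar u)(u-\bar u)^2\ge c\|\eta_{u-\bar u}\|_2^2$$

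for some $c>0$, in a strong and in a weak neighborhood, respectively. Replacing $L$ with $L+\frac12h(y-\bar y)^2$ preserves $J'(\bar u)$ and doubles $J''(\bar u)$. So Theorem 3 and Lemma 2 show that, in our setting, the two conditions are equivalent at every stationary control. The bang-bang assumption of [11, Proposition 8] is not needed for them.

## 6 Application to the Stability Analysis

Stability under perturbations of the data rests on strong local optimality, because the perturbed controls converge in general only weakly; see [8, Section 5]. Our results allow us to start from a weak local solution.

Consider the tracking functional. Let $\tilde J_\nu$ be the functional (1.1), (1.4) with targets $\tilde y_Q\in L^p(Q)$ and $\tilde y_T\in L^\infty(\Omega)$, and put

$$e^2=\|\tilde y_Q-y_Q\|_2^2+\gamma\|\tilde y_T-y_T\|_{L^2(\Omega)}^2 .$$

**Theorem 4** *Let $\bar u$ be a strict weak local solution of* (P) *for* (1.4). *There is $s>0$ with the following property. If $e+\nu$ is small, every minimizer $\tilde u$ of $\tilde J_\nu$ on $\mathcal U^s$ is a strong local minimizer of $\tilde J_\nu$ on $\mathcal U_{\rm ad}$, and $\|y_{\tilde u}-\bar y\|_\infty\to0$ as $e+\nu\to0$.*

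*If, in addition,* (4.11) *holds in a weak neighborhood for some $m\ge2$ and $c>0$, then for small $e+\nu$*

$$\|y_{\tilde u}-\bar y\|_*\le C\big(e^{1/(m-1)}+\nu^{1/m}\big).$$

*Proof* By Corollary 1, there is $s>0$ such that $\bar u$ is the only minimizer of $J$ on $\mathcal U^s$. Minimizers $\tilde u$ exist by weak compactness. Expanding the squares in $\tilde J_\nu(\tilde u)\le\tilde J_\nu(\bar u)$ gives

$$J(\tilde u)-J(\bar u)\le e\,\|z_{\tilde u}\|_*+\tfrac\nu2\|\bar u\|_2^2 . \tag{6.1}$$

As $e+\nu\to0$, every weak limit point of such controls minimizes $J$ on $\mathcal U^s$ and so equals $\bar u$. By Lemma 1, $\|z_{\tilde u}\|_\infty\to0$. In particular, $\|z_{\tilde u}\|_*<s$ for small $e+\nu$, and then $\mathcal U^s$ contains a strong neighborhood of $\tilde u$.

Under the additional hypothesis, (4.11) holds in a strong neighborhood. This follows from Corollary 2 if $m>2$, and from Theorem 3, with a smaller $c$, if $m=2$. The rate now follows from (6.1) and Young's inequality. □
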